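\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Nin}[1]{\mathcal{N}_{#1}^{-}}
\newcommand{\Nout}[1]{\mathcal{N}_{#1}^{+}}

\title{A Short Proof of the Excitation and Measurement Requirements for
Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is concerned with the Excitation and Measurement Patterns (EMP)
that make a linear dynamical network generically identifiable. For a Directed
Acyclic Graph (DAG), Mapurunga, Gevers and Bazanella showed that, isolated
nodes aside, such a pattern must excite or measure each node, excite the
sources and the so-called dources, and measure the sinks and the so-called
dinks. We derive all of these conditions from one elementary matrix. Whenever
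a condition fails, this matrix turns the network into a different one with the
same graph and the same input-output map. The proof relies on no earlier
result, and it holds without change for graphs with cycles but no self-loops.
\end{abstract}

\section{Introduction}

The subject of this work is the recovery of a dynamical network from signals
injected at some of its nodes and recorded at others. In the framework of
\cite{VDHB}, the nodes of a known directed graph carry signals and its edges
carry unknown transfer functions, called modules. The modules form a network
matrix $G$, while the data reveal only a submatrix of $T=(I-G)^{-1}$. The
network is identifiable when this submatrix determines $G$.

Identifiability was first characterized with all nodes measured \cite{WVD} or
all nodes excited \cite{HGB}. Both assumptions were dropped in \cite{BGH},
which showed that sources need an excitation, sinks need a measurement, and
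every node needs at least one of the two. Necessary rank conditions for this
setting were stated in \cite{CSLV1}.

In \cite{MGB}, Mapurunga, Gevers and Bazanella found two more types of nodes
of a DAG that leave the designer no choice: dources have to be excited and
dinks have to be measured. Their main result, \cite[Theorem~IV.1]{MGB}, joins
this requirement to those of \cite{BGH}. Its proof quotes \cite{BGH} for the
older conditions. For the new one, it sorts the nodes so that $G$ is
triangular, uses recursions between the entries of $G$ and of $T$, and follows
an unavailable entry of $T$ through these recursions. In a sequel \cite{MGB2},
the same authors extended the result to general graphs and showed that no
other nodes always need an excitation or always need a
measurement.\footnote{The results of \cite{MGB2} are quoted from memory. We
did not have its text, so our comparison of proofs does not extend to it.}

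The contribution of the present paper is a short and self-contained proof of
the whole of \cite[Theorem~IV.1]{MGB}, including the part taken from
\cite{BGH}. It rests on two observations. The signal at a node that is neither
excited nor measured can be rescaled without effect on the data. The equation
of a node that is not excited can be added to that of another node, again
without effect on the data, and a dource is exactly a node for which this can
be done without creating an edge. The same elementary matrix performs both
operations. No ordering of the nodes, recursion, rank computation or counting
of paths is involved.

The operations themselves are not ours. Combining equations while preserving
known zeros is the classical method of admissible transformations in
econometrics \cite{Fisher}, and the freedom to rescale a hidden variable is
equally standard. An inclusion of neighborhoods close to the one that defines
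a dink obstructs the identification of causal models with latent variables
\cite{AHZ}. The exchange of excitations and measurements by transposition is
stated in \cite[Lemma~1]{CSLV2}. Our point is that these operations alone give
the entire theorem.

Section~\ref{sec:def} fixes the model and the terminology.
Section~\ref{sec:nec} states and proves the theorem, and illustrates the proof
on an example. Section~\ref{sec:one}, which the proof does not need, gives a
converse for a single node. Section~\ref{sec:con} concludes.

\section{Definitions and Notations}\label{sec:def}

This section recalls the setting of \cite{MGB}. We fix a directed graph on the
nodes $1,\dots,n$, without self-loops. It is a DAG if it has no directed
cycle. The network equations are
\begin{equation}\label{eq:net}
w=Gw+Br,\qquad y=Cw,
\end{equation}
where $G$ is an $n\times n$ matrix of real rational functions of $z$. Let
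$e_1,\dots,e_n$ be the standard unit vectors. The columns of $B$ are the $e_i$
for which node $i$ is excited, and the rows of $C$ are the $e_i^\top$ for
which node $i$ is measured. The pair $(B,C)$ is the EMP. The data determine
the input-output matrix
\[
M=CTB,\qquad\text{where } T=(I-G)^{-1}.
\]
We call $G$ \emph{admissible} if
\begin{itemize}
\item $G_{ji}\neq0$ exactly when there is an edge from $i$ to $j$;
\item $T$ exists and is proper and stable.
\end{itemize}

Write $\Nin{i}$ and $\Nout{i}$ for the sets of in-neighbors and out-neighbors
of node $i$. This node is
\begin{itemize}
\item a \textbf{source} if $\Nin{i}=\emptyset$, and a \textbf{sink} if
$\Nout{i}=\emptyset$;
\item \textbf{isolated} if it is both a source and a sink;
\item a \textbf{dource} if $\Nin{i}\subseteq\Nin{l}$ for some $l\in\Nout{i}$;
\item a \textbf{dink} if $\Nout{i}\subseteq\Nout{k}$ for some $k\in\Nin{i}$.
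\end{itemize}

\begin{definition}[\cite{HGB,MGB}]\label{def:id}
The network is \emph{generically identifiable}, and the EMP is \emph{valid},
if the following holds for every rational parametrization $G(P,z)$ consistent
with the graph. For all $P$ outside a set of measure zero, no other network
matrix $\tilde G$ consistent with the graph has the same input-output matrix
as $G(P,z)$.
\end{definition}

To prove that an EMP is not valid, it is enough to find, for every admissible
$G$, a different admissible $\tilde G$ with the same $M$. Indeed, uniqueness
then fails on a parameter set of positive measure: place $G_{ji}=P_{ji}/z$ on
each edge, which is admissible whenever all $P_{ji}$ lie in $(0,1/n)$.

Isolated nodes are tacitly left out in \cite{MGB}, and they have to be. If the
graph consists of the edge $1\to2$ and an isolated node $3$, then exciting
node $1$ and measuring node $2$ gives $M=G_{21}$, and node $3$ needs nothing.
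We make this exception explicit.

\section{Necessary conditions for a valid EMP}\label{sec:nec}

We now come to the theorem. For a DAG, its first assertion is
\cite[Theorem~IV.1]{MGB}.

\begin{theorem}\label{thm:main}
Let the graph be a DAG, or any other directed graph without self-loops. If the
network \eqref{eq:net} is generically identifiable, then every node $i$ that
is not isolated satisfies the following conditions:\\
(1) $i$ is excited or measured;\\
(2) $i$ is excited if it is a source, and measured if it is a sink;\\
(3) $i$ is excited if it is a dource, and measured if it is a dink.\\
More precisely, if such a node violates one of these conditions, then every
admissible $G$ shares its input-output matrix with infinitely many admissible
$\tilde G$.
\end{theorem}

\begin{proof}
It suffices to prove the last assertion. A source that is not isolated is a
dource, since it has an out-neighbor $l$ and $\emptyset\subseteq\Nin{l}$.
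Likewise, a sink that is not isolated is a dink. Hence (2) is contained in
(3). Replacing $(G,B,C)$ by $(G^\top,C^\top,B^\top)$ transposes $T$ and $M$,
reverses the edges, and exchanges excited nodes with measured nodes and
dources with dinks. We may therefore assume that $i$ is not excited, and that
it is either unmeasured or a dource.

As $i$ is not excited, $e_i^\top B=0$. So for any node $l$ and any real
$\lambda$,
\begin{equation}\label{eq:U}
U=I+\lambda e_le_i^\top\quad\text{satisfies}\quad UB=B.
\end{equation}
We write $\tilde T=(I-\tilde G)^{-1}$ below.

\emph{Node $i$ is not measured.} Take $l=i$ and $\lambda>0$. Then $Ce_i=0$
gives $CU^{-1}=C$. Put
\begin{equation}\label{eq:scale}
\tilde G=U^{-1}GU,\quad\text{so that}\quad\tilde T=U^{-1}TU.
\end{equation}
The modules entering $i$ are divided by $1+\lambda$, those leaving $i$ are
multiplied by $1+\lambda$, and the others are untouched. The graph is thus
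unchanged. Since $i$ has an edge, distinct $\lambda$ give distinct $\tilde G$.

\emph{Node $i$ is a dource.} Take $l\in\Nout{i}$ with
$\Nin{i}\subseteq\Nin{l}$. Since $l\neq i$, we have
$U^{-1}=I-\lambda e_le_i^\top$. Define $\tilde G$ by
\begin{equation}\label{eq:add}
I-\tilde G=U^{-1}(I-G),\quad\text{so that}\quad\tilde T=TU.
\end{equation}
Thus $\tilde G=G+\lambda e_le_i^\top(I-G)$, and the only entries that change
are
\begin{equation}\label{eq:entries}
\tilde G_{li}=G_{li}+\lambda,\qquad
\tilde G_{lj}=G_{lj}-\lambda G_{ij}\quad(j\in\Nin{i}).
\end{equation}
By the choice of $l$, all these entries lie on edges. Each is affine in
$\lambda$ and nonzero at $\lambda=0$, so the graph is unchanged for all but
finitely many $\lambda$. Again, distinct $\lambda$ give distinct $\tilde G$.

In both cases $\tilde T$ is proper and stable because $U$ is constant, and
$C\tilde TB=CTUB=CTB$ by \eqref{eq:U}.
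\end{proof}

To see the construction at work, take the 7-node DAG of \cite{MGB}, whose
modules are
\begin{gather*}
G_{21},\ G_{31},\ G_{32},\ G_{42},\ G_{43},\ G_{53},\\
G_{54},\ G_{65},\ G_{73},\ G_{74},\ G_{75}.
\end{gather*}
Node $5$ is a dource, with $l=7$, and \eqref{eq:entries} reads
\begin{align*}
\tilde G_{75}&=G_{75}+\lambda,\\
\tilde G_{74}&=G_{74}-\lambda G_{54},\\
\tilde G_{73}&=G_{73}-\lambda G_{53}.
\end{align*}
This adds $\lambda(w_5-G_{54}w_4-G_{53}w_3)$ to $w_7$. The bracket is the
excitation applied to node $5$. If there is none, no signal in the network
changes.

Node $4$ is a dink, with $k=3$, and the transposed construction gives
\begin{align*}
\tilde G_{43}&=G_{43}+\lambda,\\
\tilde G_{53}&=G_{53}-\lambda G_{54},\\
\tilde G_{73}&=G_{73}-\lambda G_{74}.
\end{align*}
The first line adds $\lambda w_3$ to $w_4$, and the other two cancel the
effect of this term at nodes $5$ and $7$. Only a measurement of node $4$ can
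reveal the change.

\medskip
\noindent\textbf{Comments}
\begin{itemize}
\item The proof survives the usual extra assumptions on the modules. If those
of $G$ are proper, or stable, then so are those of $\tilde G$. If strictly
proper modules are required, keep \eqref{eq:scale} as it is and use
$\lambda/z$ in place of $\lambda$ in the dource case. The matrix $U$ in
\eqref{eq:add} is then still proper and stable.
\item Condition (3) can also be reached through the rank conditions of
\cite[Proposition~1]{CSLV1}. These say that identifiability requires, for each
node $l$, linear independence of the rows of $TB$ indexed by $\Nin{l}$ and of
the columns of $CT$ indexed by $\Nout{l}$. The equation of an unexcited dource
is a dependence among such rows. That route leaves to the quoted result the
work of turning a dependence into a second admissible network, which the
identity $\tilde T=TU$ does at once. It also misses condition (1): the path
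$1\to2\to3$, with only node $1$ excited and only node $3$ measured, meets all
the rank conditions.
\end{itemize}

\section{A converse for a single node}\label{sec:one}

In this section we read the computation backwards, to show that
Theorem~\ref{thm:main} lists every requirement that bears on one node alone.
The conclusion is essentially the characterization in \cite{MGB2} mentioned in
the Introduction.

\begin{proposition}\label{prop:conv}
In a directed graph without self-loops, let all nodes other than $i$ be both
excited and measured, and let $i$ satisfy conditions (1) and (3) of
Theorem~\ref{thm:main}. Then two admissible matrices $G$ and $\tilde G$ with
the same input-output matrix are equal.
\end{proposition}

\begin{proof}
If $i$ is both excited and measured, then $\tilde T=T$ and $\tilde G=G$.
Otherwise, by (1) and transposition, we may assume that $i$ is measured and
not excited. By (3) it is not a dource. The matrices $\tilde T$ and $T$ agree
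outside column $i$, so $\tilde T-T=ve_i^\top$ for some rational vector $v$.
With $u=\tilde T^{-1}v$,
\[
\tilde G-G=\tilde T^{-1}(\tilde T-T)T^{-1}=u\,e_i^\top(I-G).
\]
Suppose that $u_l\neq0$ for some $l$. Then row $l$ of $\tilde G-G$ is nonzero
in column $i$ and in every column $j\in\Nin{i}$. Since $G$ and $\tilde G$ both
vanish off the edges, it follows that $l\in\Nout{i}$ and
$\Nin{i}\subseteq\Nin{l}$. This makes $i$ a dource, a contradiction. Hence
$u=0$ and $\tilde G=G$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have derived the necessary conditions of \cite[Theorem~IV.1]{MGB} from the
fact that $I+\lambda e_le_i^\top$ fixes $B$ when node $i$ is not excited. The
choice $l=i$ shows that every non-isolated node needs an excitation or a
measurement. The choice $l\neq i$ accounts for sources and dources together,
and transposition accounts for sinks and dinks. The indistinguishable networks
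are obtained in closed form, for every admissible network matrix, whether or
not the graph is acyclic.

\end{document}
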